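# Minimax-optimal learning of sparse linear dynamical systems under adversarial corruptions, without stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $k$-sparse $n\times n$ transition matrix $A^*$ from one trajectory of length $T$ in which $s$ states have been overwritten. Ruwanpathirana and Tyagi recently obtained Frobenius error $\tilde O(\sqrt{k/T}+\sqrt{ns/T})$ for strictly stable systems, oblivious outlier locations and $T\gtrsim k^2s$. We show that the minimax rate over matrices of bounded spectral norm is exactly $\sqrt{k\log(en^2/k)/T}+s/T$. It is attained against a fully adaptive adversary once $T\gtrsim k\log(en^2/k)+s$, whether the system is stable, marginally stable or explosive. For large $\|A^*\|_2$ the bound acquires a factor $\|A^*\|_2^2$, which is unavoidable. We also give a polynomial-time estimator that needs no stability, tolerates a fraction $\tilde\Omega(1/\min\{k,n\})$ of adaptive outliers, and has entrywise error optimal up to logarithms.

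## 1 Introduction

The statistical cost of outliers in sparse linear regression is well understood. With $m$ independent Gaussian samples in dimension $p$, a fraction $\epsilon$ of which are contaminated, a $k$-sparse parameter can be estimated with error of order $\sqrt{k\log(ep/k)/m}+\epsilon$, and no better (Chen et al., 2016; Gao, 2020). When only the responses are contaminated, a convex program comes within logarithmic factors of this rate (Dalalyan and Thompson, 2019). We ask whether the same rate is possible when the samples form a single trajectory that need not mix.

**Learning linear dynamical systems (LDS).** Let $x_0=0$ and
$$x_{t+1}=A^*x_t+\eta_{t+1},\qquad t=0,\dots,T-1,\tag{1.1}$$
where the $\eta_t$ are independent $\mathcal N(0,I_n)$ vectors and $A^*$ has at most $k$ nonzero entries, $1\le k\le n^2$. On clean data, least squares succeeds for stable and marginally stable systems (Simchowitz et al., 2018; Jedra and Proutiere, 2020), and the lasso exploits sparsity in the stable case (Basu and Michailidis, 2015). For explosive systems with repeated eigenvalues, least squares can be inconsistent even on clean data (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019).

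**Our setting.** The learner sees $\tilde x_1,\dots,\tilde x_T$, where $\tilde x_t\ne x_t$ for at most $s$ indices. The closest earlier result is Theorem 1 of Ruwanpathirana and Tyagi (2026), cited below as [RT]. Put $J=\sum_{i\ge0}\|(A^*)^i\|_2$ and $L=\log(nT/\delta)$. Their theorem assumes that $J<\infty$, that the corrupted indices are independent of the trajectory, and that
$$T\gtrsim J^4k^2\log(en^2/k)\max\{s,\log(n/\delta)\}L^2.\tag{1.2}$$
It shows that a group-sparse lasso satisfies, with probability $1-\delta$,
$$\|\widehat A-A^*\|_F^2\lesssim \frac{J^2kL\log(n/\delta)}{T}+\max\{n,\log^2(T/\delta)\}\frac sT,\tag{1.3}$$
together with a bound for estimating the outliers. They leave open the improvement of $s/T$ to $s^2/T^2$, and attribute the factor $k^2$ in (1.2) to their proof.

### 1.1 Our contributions

All our upper bounds hold against an adaptive adversary.

1. In Section 2 we obtain the dependence $s^2/T^2$ and a trajectory length linear in $k$. We also remove the factor $n$ from the contamination term, the extra logarithms, and the stability assumption (Theorem 1).
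2. In Section 3 we give a polynomial-time estimator that also needs no stability (Theorem 2).
3. In Section 4 we prove a lower bound matching Theorem 1, already within the model of [RT]. We also show that its dependence on $\|A^*\|_2$ cannot be reduced (Theorem 3).

The table compares the results for bounded $\|A^*\|_2$ and constant $\delta$, with $q=\min\{k,n\}$. Logarithms are omitted in the first and last rows only.

| | Stability | Length $T$ | Frobenius error | Polynomial time |
|---|---|---|---|---|
| [RT] | $J<\infty$ | $J^4k^2(s+1)$ | $J\sqrt{k/T}+\sqrt{ns/T}$ | yes |
| Theorem 1(a) | none | $k\log(en^2/k)+s$ | $\sqrt{k\log(en^2/k)/T}+s/T$ | no |
| Theorem 2 | none | $q(s+q)$ | $\sqrt{k/T}+\sqrt k\,s/T$ | yes |

### 1.2 Related work

**Corrupted states.** Besides [RT], Bhatia et al. (2016) treat scalar autoregressions with additive outliers. Kanakeri and Mitra (2025) use many independent trajectories. Their error scales with the square root of the corrupted fraction and polynomially with the dimension.

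**Corrupted process noise.** Kim and Lavaei (2026) allow attacks on $\eta_t$. In that model the observed states are the ones driving the system, so the regressors are recorded correctly.

**Minimum distance estimation.** Section 2 uses the estimator of Yatracos (1985). Its robustness, and that of related estimators, is well known for independent data (Devroye and Lugosi, 2001; Baraud, 2021). Sart (2014) and Lecestre (2023) construct robust estimators for Markov processes under Hellinger-type losses. To obtain independence we use the coding idea of Besag (1974), which conditions on a separating set of sites.

**Precision matrices.** Section 3 recovers entries of a precision matrix from regression residuals, as Ren et al. (2015) do for clean i.i.d. data. Its row selection step uses the exchangeability argument for leverage scores of Cohen et al. (2015).

### 1.3 Notation

We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral norm, Frobenius norm and largest absolute entry. Throughout, $M$ is any number with $M\ge\max\{1,\|A^*\|_2\}$, so $M=J$ is admissible when $J<\infty$. We take $\delta\in(0,1/2)$ and set
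$$d=k\log(en^2/k),\qquad q=\min\{k,n\},\qquad L=\log(nT/\delta).$$
For a matrix $X$, the $j$-th row is $X_j$, the rows in $\mathcal I$ form $X_{\mathcal I}$, and $X_{\mathcal I,\mathcal V}$ further restricts to the columns in $\mathcal V$. Total variation distance is denoted by $\mathrm{TV}$. The constants $c,C$ and those hidden in $\lesssim$ are absolute and may vary between occurrences.

## 2 Robust estimators based on conditional minimum distance

Suppose the observations are arranged in pairs $(\tilde u_j,\tilde v_j)$, $j\in[N]$, with clean versions $(u_j,v_j)$. Suppose also that each $A$ in a set $\mathcal A$ specifies a conditional law $P_A(\cdot\mid u)$ with density $p_A(v\mid u)$. Define
$$\mathcal Y_{B,B'}=\{(u,v):p_B(v\mid u)>p_{B'}(v\mid u)\},$$
$$\Phi(A)=\sup_{B,B'\in\mathcal A}\Big|\frac1N\sum_{j=1}^N\Big[\mathbf 1\{(\tilde u_j,\tilde v_j)\in\mathcal Y_{B,B'}\}-P_A(\mathcal Y_{B,B'}\mid\tilde u_j)\Big]\Big|.$$
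The estimator is any $\widehat A\in\mathcal A$ with $\Phi(\widehat A)\le\inf_{\mathcal A}\Phi+1/N$. We use two instances.

1. **Two-sided estimator.** Let $N=\lfloor T/5\rfloor$ and form the disjoint blocks $Z_j=(x_{5j-4},\dots,x_{5j-1})$. Split a block $z=(z_0,z_1,z_2,z_3)$ into its endpoints $u=(z_0,z_3)$ and its interior $v=(z_1,z_2)$. Let $\mathcal A$ consist of all $k$-sparse matrices, and set
$$P_A(\cdot\mid u)=\mathcal N\Big(\Lambda_A^{-1}\begin{bmatrix}Az_0\\A^\top z_3\end{bmatrix},\ \Lambda_A^{-1}\Big),\qquad \Lambda_A=\begin{bmatrix}I+A^\top A&-A^\top\\-A&I+A^\top A\end{bmatrix}.\tag{2.1}$$
The only parameter of this estimator is $k$.

2. **Forward estimator.** Suppose a bound $\bar J\ge\sum_{i=0}^{T-1}\|(A^*)^i\|_2$ is known. Take $N=T-1$, $(u_j,v_j)=(x_j,x_{j+1})$ and $P_A(\cdot\mid u)=\mathcal N(Au,I_n)$. Let $\mathcal A$ consist of the $k$-sparse matrices whose entries lie in $[-\bar J,\bar J]$ and are integer multiples of $\delta/(\bar J\sqrt{kT})$.

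**Assumption 1 (Adversary).** At most $s$ states are replaced. Their indices and new values may depend on $A^*$ and on the entire trajectory. They do not depend on the learner's internal randomness, which is used only in Section 3.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold under Assumption 1, for every $k$-sparse $A^*$.*

*(a) If $T\ge C(d+\log(1/\delta))$ and $s\le cT$, then with probability at least $1-\delta$ the two-sided estimator satisfies*
$$\|\widehat A-A^*\|_F\le CM^2\left(\sqrt{\frac{k\log(en^2/k)+\log(1/\delta)}{T}}+\frac sT\right).$$

*(b) If $T\ge Ck\log(nT\bar J/\delta)$ and $s\le cT$, then with probability at least $1-\delta$ the forward estimator satisfies*
$$\|\widehat A-A^*\|_F\le C\left(\sqrt{\frac{k\log(nT\bar J/\delta)}{T}}+\frac sT\right).$$

Part (a) is our main result. It covers random walks, Jordan blocks of any size, and explosive matrices such as $2I_n$. Part (b) trades $M^2$ for a logarithm of $\bar J$. With $\bar J=J$ it improves (1.2) and (1.3) for every system covered by [RT], however large its spectral norm.

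**Remark 1 (Estimating the outliers).** [RT] also estimate $u_t^*=\tilde x_{t+1}-A^*\tilde x_t-\eta_{t+1}$ at the times where $\|\tilde x_t\|_\infty,\|\tilde x_{t+1}\|_\infty\le r_0\asymp J\sqrt L$. Their guarantee can be recovered from part (b). Under (1.2), at these times,
$$\|(\widehat A-A^*)\tilde x_t\|_2\le r_0\sqrt{2k}\,\|\widehat A-A^*\|_F\le1.$$
With probability $1-\delta$, all $\|\eta_t\|_2$ are at most $\lambda_0/2$, where $\lambda_0=2\sqrt n+2\sqrt{2\log(T/\delta)}$. Let $\widehat u_t$ be the block soft-thresholding of $\tilde x_{t+1}-\widehat A\tilde x_t$ at level $\lambda_0$. Then $\widehat u_t=0$ when $u_t^*=0$, and $\|\widehat u_t-u_t^*\|_2\le2\lambda_0$ at the at most $2s$ other times. The total squared error divided by $T$ is therefore $O((n+\log(T/\delta))s/T)$.

Theorem 1 is proved in Appendix B. Part (a) has four steps.

1. Given the endpoints of all blocks, the interiors are independent, whatever the spectrum of $A^*$ (Lemma 1).
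2. The matrix $-A$ is a block of the conditional precision matrix $\Lambda_A$, which does not depend on the endpoints. Different matrices thus give separated conditional laws at every value of the endpoints (Lemma 2).
3. The sets $\mathcal Y_{B,B'}$ have VC dimension $O(d)$, although their definition involves matrix inverses (Lemma 3). This gives concentration with no bound on the size of the states.
4. Corruption changes $\Phi$ by $O(s/T)$ (Lemma 4).

## 3 Robust learning in polynomial time using a trimmed lasso

We keep the blocks of the two-sided estimator. Fix $a,b\in[n]$, and let $h_\pm=(e_b,\pm e_a)\in\mathbb R^{2n}$ and $\sigma_\pm^{-2}=h_\pm^\top\Lambda_{A^*}h_\pm$. By (2.1),
$$A^*_{ab}=\tfrac14(\sigma_-^{-2}-\sigma_+^{-2}).\tag{3.1}$$
Fix a sign. From a block $z$, form the response $y=(z_{1,b}\pm z_{2,a})/2$. Form a covariate vector in $\mathbb R^{4n-1}$ by replacing the two entries $z_{1,b},z_{2,a}$ of $z$ with the single entry $(z_{1,b}\mp z_{2,a})/2$. This gives clean data $(y_j,X_j)$ and observed data $(\tilde y_j,\tilde X_j)$. Lemma 5 shows that the clean data follow a sparse regression with noise variance $\sigma_\pm^2$.

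The covariates may be exponentially large, so outliers cannot be recognized by their size. Instead we keep the rows that are approximately short linear combinations of a small random sample of rows, and tighten a residual threshold over several rounds. With $C_0$ a large absolute constant, set
$$\bar s=s+M^2q,\quad \omega=M\sqrt{q\bar s/N},\quad r=C_0\sqrt L,\quad K=\lceil3\log_2N\rceil,\quad m=3000\,q(K+1).$$

**Algorithm 1 (Noise variance).**

1. Draw independent uniform $m$-subsets $\mathcal G_0,\dots,\mathcal G_K$ of $[N]$, and put $\widetilde{\mathcal R}_{-1}=[N]$.
2. Let $\beta^{(0)}$ minimize $\|\theta\|_1$ subject to $|\tilde y_j-\langle\theta,\tilde X_j\rangle|\le r$ for all $j\in\mathcal G_0$.
3. For $i=0,\dots,K$, with $\tau_i=2^{-i}N$ and $\lambda_i=16\tau_i\bar s/\omega$:
   - **Select.** Let $\widetilde{\mathcal R}_i$ consist of those $j\in\widetilde{\mathcal R}_{i-1}$ for which some $\alpha\in\mathbb R^N$, supported on $\mathcal G_i\cap\widetilde{\mathcal R}_{i-1}$, has $\|\alpha\|_2\le1$ and $\|\tilde X_j-\tilde X^\top\alpha\|_\infty\le r$.
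   - **Trim.** Let $\mathcal F_i=\{j\in\widetilde{\mathcal R}_i:|\tilde y_j-\langle\beta^{(i)},\tilde X_j\rangle|\le2\tau_i\}$.
   - **Fit.** Let $\beta^{(i+1)}$ minimize $\|\tilde y_{\mathcal F_i}-\tilde X_{\mathcal F_i}\theta\|_2^2+\lambda_i\|\theta\|_1$.
   - **Test.** Let $\widehat\sigma_i^2=\|\tilde y_{\mathcal F_i}-\tilde X_{\mathcal F_i}\beta^{(i+1)}\|_2^2/|\mathcal F_i|$. If $\widehat\sigma_i^2\ge\tau_i^2/(8r^2)$, return $\widehat\sigma_i^2$.
4. If a step is undefined or no round returns, return $1$.

For each $a,b$ and each sign, take the median of $2\lceil25L\rceil+1$ independent runs. Substituting the medians into (3.1) gives a matrix $\bar A$. The estimate $\widehat A$ keeps the $k$ entries of $\bar A$ of largest magnitude. The procedure solves polynomially many linear and convex quadratic programs of polynomial size.

**Theorem 2.** *Let Assumption 1 hold, let $A^*$ be $k$-sparse, and let $k,s,M,\delta$ be given. If $T\ge CM^2q(s+M^2q)L^2$, then with probability at least $1-\delta$,*
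$$\|\widehat A-A^*\|_{\max}\le CM^2\Big(\sqrt{\frac LT}+\frac{sL}{T}\Big),\qquad \|\widehat A-A^*\|_F^2\le CM^4\Big(\frac{kL}{T}+\frac{ks^2L^2}{T^2}\Big).$$

The proof is in Appendix C. For $M\le J$, condition (1.2) implies the condition of Theorem 2. Under (1.2) the contamination term $M^4ks^2L^2/T^2$ is $O(s/(kT))$, which is smaller than that of (1.3) by a factor of order $nk$ or more. The first term is also no larger than that of (1.3) whenever $M^4\lesssim J^2\log(n/\delta)$, in particular for bounded $M$.

**Remark 2.** For bounded $M$ and $s\lesssim\sqrt T$, the Frobenius bound of Theorem 2 is optimal up to logarithms. For larger $s$ it loses up to a further factor $\sqrt k$, and the theorem needs a longer trajectory than Theorem 1. We do not know how much of this gap is necessary for polynomial-time methods.

## 4 Lower bounds

**Theorem 3.** *Let $T\ge2$ and $0\le s\le T$, and fix any estimator $\widehat A$.*

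*(a) Suppose $n\ge2$ and $T\ge d$. There are a $k$-sparse $A^*$ with $\|A^*\|_2\le1$ and $(A^*)^2=0$, and an adversary whose indices are independent of the trajectory, such that with probability at least $1/4$,*
$$\|\widehat A-A^*\|_F\ge c\big(\sqrt{d/T}+s/T\big).$$

*(b) Suppose $n\ge4$, $k\ge16$ and $M\ge4$. There are a $k$-sparse $A^*$ with $\|A^*\|_2=M$ and an adversary obeying Assumption 1 such that, with probability at least $1/4$,*
$$\|\widehat A-A^*\|_F\ge c\min\{M,\ M^2s/T\}.$$

The proof is in Appendix D. The systems in part (a) have $J\le2$. Thus, for bounded spectral norm, neither instability nor adaptivity of the adversary changes the minimax rate. Taking $k=1$ and keeping the largest entry of an estimate also gives the entrywise lower bound $c(\sqrt{\log n/T}+s/T)$, which Theorem 2 matches up to logarithms. Part (b) shows that the factor $M^2$ in Theorem 1(a) cannot be replaced by one of smaller order.

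## References

- M. Anthony and P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
- Y. Baraud (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields.*
- S. Basu and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*
- J. Besag (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B.*
- K. Bhatia, P. Jain, P. Kamalaruban and P. Kar (2016). Efficient and consistent robust time series analysis. arXiv preprint.
- M. Chen, C. Gao and Z. Ren (2016). A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.*
- M. Chen, C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS.*
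- A. Dalalyan and P. Thompson (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS.*
- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation.* Springer.
- L. Devroye, A. Mehrabian and T. Reddad (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
- C. Gao (2020). Robust regression via multivariate regression depth. *Bernoulli.*
- Y. Jedra and A. Proutiere (2020). Finite-time identification of stable linear systems: optimality of the least-squares estimator. *CDC.*
- V. Kanakeri and A. Mitra (2025). Outlier-robust linear system identification under heavy-tailed noise. arXiv:2501.00421.
- J. Kim and J. Lavaei (2026). Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586.
- V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN.*
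- A. Lecestre (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.
- A. Morgan and A. Sommese (1987). A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.*
- P. Phillips and T. Magdalinos (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory.*
- Z. Ren, T. Sun, C.-H. Zhang and H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*
- [RT] A. K. Ruwanpathirana and H. Tyagi (2026). RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.
- T. Sarkar and A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *ICML.*
- M. Sart (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT.*

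## Appendix A. Technical tools

**Theorem 4** (Devroye et al., 2018, Theorem 1.1). *For positive definite $\Lambda,\Lambda'$,*
$$\mathrm{TV}\big(\mathcal N(0,\Lambda^{-1}),\mathcal N(0,\Lambda'^{-1})\big)\ge\tfrac1{100}\min\{1,\|\Lambda^{-1/2}(\Lambda'-\Lambda)\Lambda^{-1/2}\|_F\}.$$

The next result is the VC inequality (Devroye and Lugosi, 2001, Chapters 2–4). Its proof by symmetrization, chaining and bounded differences does not use identical distributions.

**Theorem 5.** *Let $Z_1,\dots,Z_N$ be independent, and let $\mathcal C$ be a class of sets of VC dimension at most $V$, where $V\ge1$. With probability at least $1-\delta$,*
$$\sup_{\mathcal Y\in\mathcal C}\Big|\frac1N\sum_j\big[\mathbf 1\{Z_j\in\mathcal Y\}-\mathbb P(Z_j\in\mathcal Y)\big]\Big|\le C\sqrt{\frac{V+\log(1/\delta)}N}.$$

The classes to which we apply it lie in semialgebraic families obeying the same VC bound, so measurability causes no difficulty. To bound VC dimensions we use a version of Warren's counting argument and the two-homogeneous Bézout theorem.

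**Theorem 6** (Anthony and Bartlett, 1999, Theorem 7.6). *Let $f_1,\dots,f_\nu:\mathbb R^p\to\mathbb R$ be smooth, with $\nu\ge p$. Suppose that every set $\{\theta:f_i(\theta)=t_i\text{ for all }i\in\mathcal I\}$, with $|\mathcal I|\le p$ and $t_i\in\mathbb R$, has at most $b_0$ connected components. Then the vector $(\mathbf 1\{f_i(\theta)>0\})_{i\le\nu}$ takes at most $b_0(e\nu/p)^p$ values.*

**Theorem 7** (Morgan and Sommese, 1987). *Consider $p+p'$ polynomial equations in $(\theta,Y)\in\mathbb C^p\times\mathbb C^{p'}$, the $i$-th having degree at most $d_i$ in $\theta$ and $d_i'$ in $Y$. The number of nonsingular solutions is at most the coefficient of $t_1^pt_2^{p'}$ in $\prod_i(d_it_1+d_i't_2)$.*

## Appendix B. Proof of Theorem 1

For a block $z$ with interior $v$, define
$$g_A(z)=\Lambda_Av-\begin{bmatrix}Az_0\\A^\top z_3\end{bmatrix}.$$
This is the gradient in $v$ of $\frac12\sum_{i=1}^3\|z_i-Az_{i-1}\|_2^2$. Moreover,
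$$v^\top\Lambda_Av=\|z_1\|_2^2+\|z_2-Az_1\|_2^2+\|Az_2\|_2^2.\tag{B.1}$$
Hence $\Lambda_A$ is positive definite for every $A$. From (2.1), $\|\Lambda_{A^*}\|_2\le1+M^2+M\le3M^2$.

The first three lemmas concern the two-sided estimator.

**Lemma 1.** *(i) Given $u_1,\dots,u_N$, the $v_j$ are independent with laws $P_{A^*}(\cdot\mid u_j)$. (ii) Given $x_5,x_{10},\dots,x_{5N}$, the $Z_j$ are independent Gaussian vectors with covariance at least $(4M^2)^{-1}I$.*

**Lemma 2.** *For every matrix $B$ and every $u$,*
$$\mathrm{TV}\big(P_B(\cdot\mid u),P_{A^*}(\cdot\mid u)\big)\ge\frac1{200}\min\Big\{1,\frac{\|B-A^*\|_F}{3M^2}\Big\}.$$

**Lemma 3.** *The class $\{\mathcal Y_{B,B'}:B,B'\text{ are }k\text{-sparse}\}$ has VC dimension at most $Cd$.*

The last lemma applies to both estimators. Let $\Phi_0$ be the criterion $\Phi$ computed from the clean pairs.

**Lemma 4.** *For every $A\in\mathcal A$ and every corruption of at most $s$ states,*
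$$\frac1N\sum_j\mathrm{TV}\big(P_{\widehat A}(\cdot\mid u_j),P_A(\cdot\mid u_j)\big)\le2\Phi_0(A)+\frac{10s+1}N.$$

**The two-sided estimator.** Condition on the clean endpoints. By Lemmas 1 and 3 and Theorem 5, with probability at least $1-\delta$,
$$\Phi_0(A^*)\le C\sqrt{(d+\log(1/\delta))/N}.$$
This event depends only on the clean trajectory. On it, Lemmas 2 and 4 give, for every corruption,
$$\min\Big\{1,\frac{\|\widehat A-A^*\|_F}{3M^2}\Big\}\le C\Big(\sqrt{\frac{d+\log(1/\delta)}T}+\frac sT\Big).$$
The hypotheses make the right side smaller than $1$, which proves (a).

**The forward estimator.** Round the entries of $A^*$ toward zero to obtain $A^\circ\in\mathcal A$ with $\|A^\circ-A^*\|_F\le\delta/(\bar J\sqrt T)$. Since $\mathbb E x_tx_t^\top\preceq\bar J^2I$, the Kullback–Leibler divergence between the trajectory laws of $A^*$ and $A^\circ$ is
$$\tfrac12\sum_{t<T}\mathbb E\|(A^*-A^\circ)x_t\|_2^2\le\delta^2/2.$$
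By Pinsker's inequality their total variation distance is at most $\delta/2$. It therefore suffices to find a suitable event of probability $1-\delta/2$ under $A^\circ$.

Under $A^\circ$, the summands in $\Phi_0(A^\circ)$ are bounded martingale differences. Given the past, $x_j$ is Gaussian with covariance $I_n$. Anderson's inequality and the Paley–Zygmund inequality then give, for any fixed $\Delta$,
$$\mathbb P\big(\|\Delta x_j\|_2\ge\tfrac12\|\Delta\|_F\mid x_1,\dots,x_{j-1}\big)\ge\mathbb P\big(\|\Delta\eta_j\|_2\ge\tfrac12\|\Delta\|_F\big)\ge\tfrac3{16}.$$
Also, $\mathrm{TV}(\mathcal N(\mu,I),\mathcal N(\mu',I))\ge c\min\{1,\|\mu-\mu'\|_2\}$.

Apply Azuma's inequality with a union bound over $\mathcal A^2$ and $\mathcal A$. With $\psi=C\sqrt{\log(|\mathcal A|/\delta)/T}$, the following hold with probability at least $1-\delta/2$: we have $\Phi_0(A^\circ)\le\psi$, and for all $B\in\mathcal A$,
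$$\frac1N\sum_j\mathrm{TV}\big(P_B(\cdot\mid x_j),P_{A^\circ}(\cdot\mid x_j)\big)\ge c\min\{1,\|B-A^\circ\|_F\}-\psi.$$
Lemma 4 gives $\min\{1,\|\widehat A-A^\circ\|_F\}\lesssim\psi+s/T$. Since $\log|\mathcal A|\lesssim k\log(nT\bar J/\delta)$ and $\|A^\circ-A^*\|_F\le T^{-1/2}$, part (b) follows. ∎

### B.1 Proof of Lemma 1

The trajectory has density proportional to $\exp(-\frac12\sum_t\|x_{t+1}-A^*x_t\|_2^2)$. The three terms containing $v_j$ involve only $u_j$ and $v_j$. Given all states outside the interiors, the density therefore factorizes over $j$, and completing the square gives (2.1). These factors depend only on the endpoints, which proves (i).

The same factorization gives independence in (ii). The conditional precision of a block has quadratic form
$$\|z_0\|_2^2+\sum_{i=1}^3\|z_i-A^*z_{i-1}\|_2^2+\|A^*z_3\|_2^2\le(1+M)^2\|z\|_2^2\le4M^2\|z\|_2^2.\qquad∎$$

### B.2 Proof of Lemma 2

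If $V,V'$ are independent $\mathcal N(\mu,\Sigma)$ vectors, then $(V-V')/\sqrt2\sim\mathcal N(0,\Sigma)$. Taking two independent copies at most doubles total variation distance. So the distance in the lemma is at least half the distance between $\mathcal N(0,\Lambda_B^{-1})$ and $\mathcal N(0,\Lambda_{A^*}^{-1})$. Apply Theorem 4, noting that
$$\|\Lambda_{A^*}^{-1/2}(\Lambda_B-\Lambda_{A^*})\Lambda_{A^*}^{-1/2}\|_F\ge\frac{\|\Lambda_B-\Lambda_{A^*}\|_F}{\|\Lambda_{A^*}\|_2}\ge\frac{\|B-A^*\|_F}{3M^2}.\qquad∎$$

### B.3 Proof of Lemma 3

Fix sets of $k$ positions containing the supports of $B$ and $B'$. Let $\theta=(B,B',\tau)\in\mathbb R^p$, where $p=2k+1$, and put
$$f_z(\theta)=g_{B'}(z)^\top\Lambda_{B'}^{-1}g_{B'}(z)-g_B(z)^\top\Lambda_B^{-1}g_B(z)-\tau.$$
Then $\mathcal Y_{B,B'}=\{z:f_z(\theta)>0\}$ for $\tau=\log\det\Lambda_{B'}-\log\det\Lambda_B$. We enlarge the class by leaving $\tau$ free. Each $f_z$ is a rational function with no real poles.

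For Theorem 6 we must count the components of $\{F=0\}$, where $F=\sum_i(f_{z^{(i)}}-t_i)^2$ is a finite sum. This set is real algebraic, so it has finitely many components $\mathcal Z_1,\dots,\mathcal Z_{b_0}$.

**From components to critical points.** Choose $\theta_l\in\mathcal Z_l$ and $R>\max_l\|\theta_l\|_2$. The compact sets $\mathcal Z_l\cap\{\|\theta\|_2\le R\}$ have disjoint open neighborhoods $\mathcal U_l$. Put $G(\theta)=F(\theta)+\gamma\|\theta\|_2^2$.

As $\gamma\downarrow0$, the compact sets $\{G\le\gamma R^2\}$ decrease to $\{F=0,\ \|\theta\|_2\le R\}$. For small $\gamma$ they are thus contained in $\bigcup_l\mathcal U_l$. Each set $\{G\le\gamma R^2\}\cap\mathcal U_l$ is then compact, $G=\gamma R^2$ on its boundary, and $G(\theta_l)<\gamma R^2$.

Consequently $G(\theta)+\langle w,\theta\rangle$ has a local minimum in each $\mathcal U_l$ for all small $w$. By Sard's theorem we can choose $w$ so that all its critical points are nondegenerate. There are at least $b_0$ of them.

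**Counting critical points.** Introduce unknown $2n\times2n$ matrices $Y=(Y_1,Y_2)$, subject to the $p'=8n^2$ equations
$$\Lambda_BY_1=I,\qquad\Lambda_{B'}Y_2=I.$$
These have degrees at most $(2,1)$ in $(\theta,Y)$. After substituting $Y$ for the inverses, $f_z$ has degrees at most $(4,1)$. By the identity $\partial(\Lambda^{-1})=-\Lambda^{-1}(\partial\Lambda)\Lambda^{-1}$, its partial derivatives have degrees at most $(5,2)$. The $p$ equations $\nabla G+w=0$ therefore become polynomial equations of degrees at most $(9,3)$.

A nondegenerate critical point gives a nonsingular solution of the combined system. Indeed, the Jacobian of the first $p'$ equations in $Y$ is invertible, and its Schur complement is the Hessian of $G$. By Theorem 7, $b_0$ is at most the coefficient of $t_1^pt_2^{p'}$ in $(2t_1+t_2)^{p'}(9t_1+3t_2)^p$. Comparing with $3^p(3t_1+t_2)^{p+p'}$ gives
$$b_0\le9^p\binom{p+p'}p\le(99en^2/k)^p.$$

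**The final count.** There are at most $\binom{n^2}k^2\le(en^2/k)^p$ choices of supports. If $\nu\ge p$ points are shattered, Theorem 6 gives $2^{\nu/p}\le C(n^2/k)^2\,\nu/p$. Hence $\nu\lesssim p\log(en^2/k)\lesssim d$. ∎

### B.4 Proof of Lemma 4

At most $2s$ pairs are altered, so $|\Phi-\Phi_0|\le4s/N$. For every $u$, the set $\mathcal Y=\mathcal Y_{\widehat A,A}$ attains the total variation distance between the two conditional laws. Therefore
$$\frac1N\sum_j\mathrm{TV}\big(P_{\widehat A}(\cdot\mid\tilde u_j),P_A(\cdot\mid\tilde u_j)\big)=\frac1N\sum_j\big[P_{\widehat A}(\mathcal Y\mid\tilde u_j)-P_A(\mathcal Y\mid\tilde u_j)\big]\le\Phi(\widehat A)+\Phi(A).$$
The right side is at most $2\Phi_0(A)+(8s+1)/N$. Replacing $\tilde u_j$ by $u_j$ changes the left side by at most $2s/N$. ∎

## Appendix C. Proof of Theorem 2

By taking the constant in the hypothesis large, we may assume that $\omega L$ and $\omega r$ are smaller than any prescribed absolute constant. Note also that $K\lesssim L$ and $m<N$. Fix $a,b$ and a sign, and write $h=h_\pm$ and $\sigma=\sigma_\pm$. Let $\mathcal O$ be the set of corrupted blocks, so $|\mathcal O|\le s$.

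**Lemma 5.** *We have $y=X\beta+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_N)$, $1/(3M)\le\sigma\le1$ and $\|\beta\|_2\le8M^2$. There is a deterministic set $\mathcal V\supseteq\operatorname{supp}\beta$ with $|\mathcal V|\le16q$ such that $X_{:,\mathcal V}$, $X_{:,\mathcal V^c}$ and $\xi$ are independent, and $X_{:,\mathcal V^c}$ has i.i.d. standard normal entries. With probability at least $1-e^{-10L}$,*
$$\|X_{\mathcal I,\mathcal V}\theta\|_2\ge\frac{\sqrt N}{48M}\|\theta\|_2\quad\text{for all }\theta\text{ and all }|\mathcal I|\ge N/2.\tag{C.1}$$

Consider one run of Algorithm 1. For the analysis, define $[N]=\mathcal R_{-1}\supseteq\mathcal R_0\supseteq\dots\supseteq\mathcal R_K$ by the Select recursion, using the clean matrix $X_{:,\mathcal V}$ in place of $\tilde X$. For $j\in\mathcal R_i$, let $\alpha^{ij}$ be the feasible coefficient vector of least norm. These objects depend only on $X_{:,\mathcal V}$ and the samples $\mathcal G_i$. Put $\mathcal I_i=\mathcal R_i\setminus\mathcal O$.

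Let $\mathcal E_1$ be the event that the following hold.

- **(S1)** No $\mathcal G_i$ meets $\mathcal O$.
- **(S2)** $|\mathcal R_K|\ge3N/4$.
- **(S3)** For each $1\le i\le K$ for which $\beta^{(i)}$ is computed,
$$\|X_{\mathcal G_i\cap\mathcal I_{i-1}}(\beta^{(i)}-\beta)\|_2^2\le\frac{20Km}N\|X_{\mathcal I_{i-1}}(\beta^{(i)}-\beta)\|_2^2.$$

**Lemma 6.** *Conditionally on the clean and corrupted data, $\mathbb P(\mathcal E_1)\ge17/20$.*

Let $\Pi_{\mathcal I}$ be the orthogonal projection onto the column space of $X_{\mathcal I,\mathcal V}$. Let $\mathcal E_2$ be the event that the following hold for all $0\le i\le K$, $j\in\mathcal R_i$, $l\notin\mathcal V$, and $\mathcal I\subseteq\mathcal R_i$ with $|\mathcal R_i\setminus\mathcal I|\le s$.

- **(G1)** $\|\xi\|_\infty\le\sigma r$, $\ \|X_{:,l}\|_\infty\le r$, and $|X_{jl}-\langle\alpha^{ij},X_{:,l}\rangle|\le r$.
- **(G2)** $|\langle\xi_{\mathcal R_i},X_{\mathcal R_i,l}\rangle|\le\sigma r\sqrt N$ and $\big|\|\xi_{\mathcal R_i}\|_2^2-\sigma^2|\mathcal R_i|\big|\le\sigma^2r\sqrt N$.
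- **(G3)** $\|\Pi_{\mathcal I}\xi_{\mathcal I}\|_2\le\sigma r\sqrt{\bar s}$ and $\|\Pi_{\mathcal I}X_{\mathcal I,l}\|_2\le r\sqrt{\bar s}$.

**Lemma 7.** *If $C_0$ is large enough, then $\mathbb P(\mathcal E_2)\ge1-e^{-10L}$. On $\mathcal E_1\cap\mathcal E_2$, every executed round has $\widetilde{\mathcal R}_i\setminus\mathcal O=\mathcal I_i$ and $|\mathcal I_i|\ge N/2$.*

Thus, on these events, the adversary cannot influence which clean rows are selected. We will maintain the invariant
$$\tau_i\ge\sigma r\qquad\text{and}\qquad|\langle\beta^{(i)}-\beta,\tilde X_j\rangle|\le\tau_i\ \text{ for all }j\in\widetilde{\mathcal R}_i.\tag{C.2}$$
The second condition includes the selected rows that are corrupted.

**Lemma 8.** *Suppose (C.1), $\mathcal E_1$ and $\mathcal E_2$ hold, and (C.2) holds in round $i$. Then $\Delta=\beta^{(i+1)}-\beta$ satisfies*
$$\|X_{\mathcal I_i}\Delta\|_2\le C\tau_i\sqrt{\bar s},\qquad\|\Delta\|_1\le C\omega\tau_i,\qquad|\widehat\sigma_i^2-\sigma^2|\le C\gamma\,\frac{\tau_i^2}{r^2},$$
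*where $\gamma=r/\sqrt N+\bar sr^2/N$.*

**Analysis of one run.** Assume (C.1), $\mathcal E_1$ and $\mathcal E_2$. By (S1) and (G1), $\beta$ is feasible in Step 2, so $\|\beta^{(0)}\|_1\le\|\beta\|_1\le32M^2\sqrt q$. For $j\in\widetilde{\mathcal R}_0$, the Select rule gives
$$|\langle\beta^{(0)}-\beta,\tilde X_j\rangle|\le\|X_{\mathcal G_0}(\beta^{(0)}-\beta)\|_2+r\|\beta^{(0)}-\beta\|_1\le2r\sqrt m+64rM^2\sqrt q\le N.$$
Since also $N\ge r$, the invariant holds for $i=0$.

Suppose it holds in round $i<K$. As $\gamma\le\omega r+\omega^2r^2$ is small, Lemma 8 gives $|\widehat\sigma_i^2-\sigma^2|\le\tau_i^2/(16r^2)$. There are two cases.

If the algorithm returns, then $\sigma^2\ge\tau_i^2/(16r^2)$. Lemma 8 then gives
$$|\widehat\sigma_i^2/\sigma^2-1|\le C\gamma.\tag{C.3}$$

If it does not return, then $\sigma^2\le3\tau_i^2/(16r^2)$, so $\tau_{i+1}\ge\sigma r$. By (S1) and Lemma 7, $\mathcal G_{i+1}\cap\widetilde{\mathcal R}_i=\mathcal G_{i+1}\cap\mathcal I_i$. For $j\in\widetilde{\mathcal R}_{i+1}$, the Select rule, (S3) and Lemma 8 yield
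$$|\langle\Delta,\tilde X_j\rangle|\le\|X_{\mathcal G_{i+1}\cap\mathcal I_i}\Delta\|_2+r\|\Delta\|_1\le C(K+r)\omega\tau_i\le\tau_{i+1}.$$
So the invariant holds in round $i+1$.

It cannot hold in round $K$, because $\tau_K\le N^{-2}<\sigma r$. The algorithm therefore returns earlier, with a value satisfying (C.3).

**The final bound.** The runs are independent given the data. By Lemma 6 and Hoeffding's inequality, more than half satisfy $\mathcal E_1$, except with probability $e^{-10L}$. Take a union bound over this event, (C.1), the events $\mathcal E_2$ of all runs, and the $2n^2$ regressions. With probability at least $1-\delta$, every median satisfies (C.3).

Since $\sigma^{-2}\le9M^2$, identity (3.1) gives $\|\bar A-A^*\|_{\max}\le CM^2\gamma$. Moreover $M^2qL/N\le\sqrt{L/N}$ by hypothesis, so $\gamma\lesssim\sqrt{L/T}+sL/T$.

If a position in the support of $A^*$ is discarded from $\bar A$, then some position outside the support is kept. The discarded entry of $\bar A$ is therefore at most $\|\bar A-A^*\|_{\max}$ in magnitude. Thus $\|\widehat A-A^*\|_{\max}\le2\|\bar A-A^*\|_{\max}$. As $\widehat A-A^*$ has at most $2k$ nonzero entries, both bounds follow. ∎

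### C.1 Proof of Lemma 5

By (B.1) and $\|\Lambda_{A^*}\|_2\le3M^2$, we have $1\le\sigma^{-2}\le6M^2$. Define $\xi_j=\sigma^2h^\top g_{A^*}(Z_j)$. The construction of the regression gives $Z_j=y_j(0,h,0)+QX_j$ for a fixed matrix $Q$ with $\|Q\|_2=\sqrt2$. The linear map $g_{A^*}$ has norm at most $4M^2$ and sends $(0,h,0)$ to $\Lambda_{A^*}h$. Hence $\xi_j=y_j-\langle\beta,X_j\rangle$ with $\|\beta\|_2\le8M^2$.

Condition on the endpoints. By Lemma 1(i), the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\operatorname{Cov}(v_j,\xi_j)=\sigma^2h$. The entries of $X_j$ are endpoint coordinates and components of $v_j$ orthogonal to $h$. So $\xi$ is conditionally independent of $X$. Its conditional law does not depend on the endpoints, so it is independent of $X$.

Let $\mathcal W$ consist of $a$, $b$ and the indices of all nonzero rows and columns of $A^*$. Then $|\mathcal W|\le\min\{2k+2,n\}\le4q$. The coordinates in $\mathcal W$ evolve on their own, and all other coordinates are independent white noise. Let $\mathcal V$ be the set of columns of $X$ formed from coordinates in $\mathcal W$. Since $\xi_j$ involves only these coordinates, the support and independence claims follow.

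For (C.1) we use the small-ball argument of Koltchinskii and Mendelson (2015). Condition as in Lemma 1(ii). For a unit vector $\theta$, the variables $\langle\theta,X_{j,\mathcal V}\rangle$ are independent Gaussians with standard deviation at least $1/(3M)$. Each has absolute value below $1/(24M)$ with probability at most $1/8$, whatever its mean.

Slabs in $\mathbb R^{\mathcal V}$ have VC dimension $O(q)$, and $N\ge C(q+L)$. By Theorem 5, with probability at least $1-e^{-10L}$, for every unit $\theta$ at most $N/4$ rows have $|\langle\theta,X_{j,\mathcal V}\rangle|<1/(24M)$. Every $\mathcal I$ with $|\mathcal I|\ge N/2$ contains at least $N/4$ other rows, which gives (C.1). ∎

### C.2 Proof of Lemma 6

Condition (S1) fails with probability at most $(K+1)ms/N\lesssim K^2\omega^2$, which is below $1/20$.

For (S2), take any vectors $w_1,\dots,w_{m+1}\in\mathbb R^{\mathcal V}$. Let $P$ be the orthogonal projection onto the column space of the matrix with these rows, so that $w_j=\sum_lP_{jl}w_l$. If $P_{jj}\le1/2$, then
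$$w_j=\sum_{l\ne j}\frac{P_{jl}}{1-P_{jj}}w_l,\qquad\sum_{l\ne j}\frac{P_{jl}^2}{(1-P_{jj})^2}=\frac{P_{jj}}{1-P_{jj}}\le1.$$
Since $\operatorname{Tr}P\le16q$, at most $32q$ of the vectors lack such a representation.

Condition on $\mathcal R_{i-1}$ and apply this to the vectors $X_{j,\mathcal V}\mathbf 1\{j\in\mathcal R_{i-1}\}$, indexed by $\mathcal G_i$ together with one uniform index outside $\mathcal G_i$. Given their union, the extra index is uniform in it. So it belongs to $\mathcal R_{i-1}\setminus\mathcal R_i$ with probability at most $32q/(m+1)$. Summing over rounds gives $\mathbb E(N-|\mathcal R_K|)\le32N/3000$. By Markov's inequality, (S2) fails with probability below $1/20$.

For $i\ge1$, both $\beta^{(i)}$ and $\mathcal I_{i-1}$ are determined by the data and $\mathcal G_0,\dots,\mathcal G_{i-1}$. Each row lies in $\mathcal G_i$ with probability $m/N$. By Markov's inequality, each of the $K$ inequalities in (S3) fails with probability at most $1/(20K)$. ∎

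### C.3 Proof of Lemma 7

Condition on $X_{:,\mathcal V}$ and the samples $\mathcal G_i$. This fixes $\mathcal R_i$, $\alpha^{ij}$ and $\Pi_{\mathcal I}$. By Lemma 5, $\xi/\sigma$ and the columns $X_{:,l}$, $l\notin\mathcal V$, remain independent standard Gaussian vectors.

After scaling by $\sigma$, the variables in (G1) are centered Gaussians of variance at most $4$. Those in (G2) are sums of at most $N$ independent centered subexponential variables, and $N\ge r^2$. Each inequality thus fails with probability at most $2e^{-cr^2}$, and there are $O(nNK)$ of them.

After scaling, the squared norms in (G3) are chi-squared variables with at most $16q\le16\bar s$ degrees of freedom. Each inequality fails with probability at most $e^{-cr^2\bar s}$, and there are $O(nK(N+1)^s)$ of them. A union bound proves the first claim when $C_0$ is large.

For the second claim, suppose $\widetilde{\mathcal R}_{i-1}\setminus\mathcal O=\mathcal R_{i-1}\setminus\mathcal O$, which is true for $i=0$. By (S1), both recursions use the same sample rows, and these are clean. Let $j\notin\mathcal O$. A coefficient vector showing $j\in\widetilde{\mathcal R}_i$ also shows $j\in\mathcal R_i$, by restriction to the columns in $\mathcal V$. Conversely, if $j\in\mathcal R_i$, then $\alpha^{ij}$ satisfies the constraints outside $\mathcal V$ by (G1), so $j\in\widetilde{\mathcal R}_i$. Finally, $|\mathcal I_i|\ge3N/4-s\ge N/2$ by (S2). ∎

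### C.4 Proof of Lemma 8

Drop the index $i$, and write $H=\|X_{\mathcal I}\Delta\|_2$ and $\Pi=\Pi_{\mathcal I}$. By (C.2) and (G1), no row of $\mathcal I$ is trimmed, so $\mathcal I\subseteq\mathcal F\subseteq\mathcal I\cup\mathcal O$. Also by (C.2), every $j\in\mathcal F$ has $|\tilde y_j-\langle\beta,\tilde X_j\rangle|\le3\tau$. Comparing the lasso objective at $\beta+\Delta$ and at $\beta$ gives
$$\|\xi_{\mathcal I}-X_{\mathcal I}\Delta\|_2^2\le|\mathcal F|\widehat\sigma^2\le\|\xi_{\mathcal I}\|_2^2+9s\tau^2+\lambda\big(\|\Delta_{\mathcal V}\|_1-\|\Delta_{\mathcal V^c}\|_1\big).\tag{C.4}$$

**The noise term.** Since $\Pi$ fixes the columns in $\mathcal V$,
$$\langle\xi_{\mathcal I},X_{\mathcal I}\Delta\rangle=\langle\Pi\xi_{\mathcal I},X_{\mathcal I}\Delta\rangle+\sum_{l\notin\mathcal V}\Delta_l\big(\langle\xi_{\mathcal I},X_{\mathcal I,l}\rangle-\langle\Pi\xi_{\mathcal I},\Pi X_{\mathcal I,l}\rangle\big).$$
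By (G1)–(G3), the factor multiplying $\Delta_l$ has absolute value at most
$$\sigma r\sqrt N+s\sigma r^2+\bar s\sigma r^2\le\tau(\sqrt N+2\bar sr)\le\lambda/8.$$
The last step uses $\omega\sqrt N\le\bar s$ and $\omega r\le1/2$. Hence
$$|\langle\xi_{\mathcal I},X_{\mathcal I}\Delta\rangle|\le\tau\sqrt{\bar s}\,H+\tfrac\lambda8\|\Delta_{\mathcal V^c}\|_1.\tag{C.5}$$

**The penalty term.** We have $X_{\mathcal I,\mathcal V}\Delta_{\mathcal V}=\Pi X_{\mathcal I}\Delta-\sum_{l\notin\mathcal V}\Delta_l\Pi X_{\mathcal I,l}$. By (G3), its norm is at most $H+r\sqrt{\bar s}\|\Delta_{\mathcal V^c}\|_1$. Using (C.1), $|\mathcal V|\le16q$ and the definition of $\lambda$,
$$\lambda\|\Delta_{\mathcal V}\|_1\le C\tau\sqrt{\bar s}\,H+C\omega r\lambda\|\Delta_{\mathcal V^c}\|_1\le C\tau\sqrt{\bar s}\,H+\tfrac\lambda4\|\Delta_{\mathcal V^c}\|_1.\tag{C.6}$$

**Combining the bounds.** Expand the square in (C.4) and insert (C.5) and (C.6):
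$$H^2+\tfrac\lambda2\|\Delta_{\mathcal V^c}\|_1\le C\tau\sqrt{\bar s}\,H+9s\tau^2.$$
Thus $H\le C\tau\sqrt{\bar s}$. Together with (C.6), this gives $\lambda\|\Delta\|_1\le C\bar s\tau^2$, that is, $\|\Delta\|_1\le C\omega\tau$.

Substituting into both sides of (C.4) and using (C.5) shows that $\big||\mathcal F|\widehat\sigma^2-\|\xi_{\mathcal I}\|_2^2\big|\le C\bar s\tau^2$. Since $\big||\mathcal F|-|\mathcal R|\big|\le s$, conditions (G1) and (G2) give
$$\big|\|\xi_{\mathcal I}\|_2^2-\sigma^2|\mathcal F|\big|\le\sigma^2(r\sqrt N+sr^2+s).$$
Divide by $|\mathcal F|\ge N/2$ and use $\sigma\le\tau/r$ to obtain the last claim. ∎

## Appendix D. Proof of Theorem 3

### D.1 Proof of part (a)

It suffices to prove the bound for each of the two terms separately.

**The sampling term.** Use no corruption. Consider matrices supported on the first $\lfloor n/2\rfloor$ columns and the last $\lceil n/2\rceil$ rows. They square to zero, and the first $\lfloor n/2\rfloor$ coordinates of the trajectory are white noise. The divergence between the trajectory laws of two such matrices $A,A'$ is therefore $\frac{T-1}2\|A-A'\|_F^2$.

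If $d$ is below a large absolute constant, apply the two-point method to $0$ and $cT^{-1/2}e_ne_1^\top$. Otherwise $n$ is large, since $d\le n^2$. There are at least $n^2/5$ available positions. Let $k'=\min\{k,\lfloor n^2/40\rfloor\}$. The sparse Varshamov–Gilbert lemma gives at least $e^{cd}$ binary matrices on these positions, each with $k'$ ones, at pairwise Hamming distance at least $k'/2$.

Scale them to Frobenius norm $c_0\sqrt{d/T}\le1$. Their pairwise distances are at least $c_0\sqrt{d/(2T)}$, and the divergences are at most $2c_0^2d$. For small $c_0$, Fano's inequality gives the claim.

**The contamination term.** We embed the two-point argument of Chen et al. (2018) in a trajectory. Assume $s\ge1$. Let $\epsilon=s/(8T)$ and $A_\theta=\theta e_2e_1^\top$ for $\theta\in\{0,\epsilon\}$. The pairs $(x_{t,1},x_{t+1,2})$, $1\le t<T$, are i.i.d. with some law $Q_\theta$. All remaining entries are independent standard normals.

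Pinsker's inequality gives $\mathrm{TV}(Q_0,Q_\epsilon)\le\epsilon/2$, so the measure $(1-\epsilon)\max\{Q_0,Q_\epsilon\}$ has mass at most one. Hence there are probability laws $Q$ and $Q_\theta'$ with $Q=(1-\epsilon)Q_\theta+\epsilon Q_\theta'$ for both values of $\theta$.

The adversary marks each pair independently with probability $\epsilon$. If at most $s/2$ pairs are marked, it replaces them by independent draws from $Q_\theta'$. Otherwise it does nothing. This touches at most $s$ times, chosen independently of the trajectory.

Without the cap on the number of marks, the two observation laws would be equal. The cap is exceeded with probability at most $1/4$, so the two laws are within total variation distance $1/2$. Under one of them, the estimator errs by at least $\epsilon/2$ with probability at least $1/4$. ∎

### D.2 Proof of part (b)

We work in four coordinates and let any others be white noise. Assume $s\ge1$. The construction uses repeated explosive eigenvalues, the phenomenon behind the inconsistency of least squares cited in Section 1.

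**A random system.** Let $O$ be a Haar-distributed orthogonal matrix, and let $A^*=ODO^\top$ with $D=M\operatorname{diag}(1,-1,1,-1)$. The process $x_t'=O^\top x_t$ is independent of $O$ and consists of four independent scalar autoregressions.

Choose a matrix $W$, depending only on $x_T'$, that rotates the coordinate planes $(1,3)$ and $(2,4)$ so that the last two entries of $Wx_T'$ vanish. It commutes with $D$, and $OW^\top$ is again Haar distributed and independent of $x'$.

Write $x_t'=\Gamma_tx_T'+b_t$, where $\Gamma_tx_T'=\mathbb E[x_t'\mid x_T']$. The bridge $b$ is independent of $x_T'$ and has independent coordinates. Coordinates $1$ and $3$ of $x'$ have the same law, as do coordinates $2$ and $4$. So $W$ commutes with the diagonal matrices $\Gamma_t$, and given $x_T'$ the process $Wb$ has the law of $b$. The last two coordinates of $Wx'$ therefore form a bridge that vanishes at times $0$ and $T$. It is independent of the first two coordinates, which we denote by $\zeta$.

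Let $R_\phi$ be $\operatorname{diag}(1,-1)$ conjugated by the planar rotation through the angle $\phi$. Let $b^\phi$ be the centered Gaussian process with $b_0^\phi=b_T^\phi=0$ and precision matrix
$$(1+M^2)I-M\,E\otimes R_\phi,$$
where $E$ is the adjacency matrix of the path on $T-1$ vertices. With $O$, $\zeta$ and $b^\phi$ independent, put
$$A^\phi=O\operatorname{diag}(M,-M,MR_\phi)O^\top,\qquad x_t^\phi=O\begin{bmatrix}\zeta_t\\b_t^\phi\end{bmatrix}.$$
We have shown that $(A^0,x^0)$ has the law of $(A^*,x)$. By invariance of Haar measure, so does $(A^\phi,x^\phi)$ for every $\phi$. For $0\le\phi\le1$ we have $\|R_\phi-R_0\|_2=2\sin\phi$. Using the same $O$ for both systems thus gives $\|A^\phi-A^0\|_F\ge M\phi$.

**Coupling the bridges.** Let $\Sigma_\phi$ be the covariance of $\sqrt{1+M^2}\,b^\phi$. Since $\|E\|_2\le2$ and $M\ge4$, its spectrum lies in $[2/3,2]$, and $\|\Sigma_\phi-\Sigma_0\|_2\le16\phi/M$. Put $S_\phi=(\Sigma_\phi-I/3)^{1/2}$. The square root is Lipschitz in spectral norm on matrices bounded below by $I/3$, so $\|S_\phi-S_0\|_2\le C\phi/M$.

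Represent each scaled bridge as $S_\phi g$, respectively $S_0g$, plus independent $\mathcal N(0,I/3)$ noise, with the same standard Gaussian vector $g$. Given $g$, couple the two bridges maximally at each time, independently over times. The expected number of times at which they differ is at most
$$C\sum_t\mathbb E\|((S_\phi-S_0)g)_t\|_2\le C\sqrt T\,\|S_\phi-S_0\|_F\le CT\phi/M.$$
Take $\phi=c\min\{1,Ms/T\}$ with $c$ small, and use the same $O$ and $\zeta$ for both systems. By Markov's inequality, $x^0$ and $x^\phi$ differ at no more than $s$ times with probability at least $3/4$.

**The adversary.** In the first experiment the system is $A^\phi$ and there is no corruption. In the second it is $A^0$. The adversary draws $x^\phi$ from its conditional law given $(A^0,x^0)$, and substitutes it whenever this changes at most $s$ states.

The two experiments produce the same observations with probability at least $3/4$. In one of them, therefore, the estimator errs by at least $M\phi/2$ with probability at least $3/8$. The same holds conditionally on some value of the random matrix. Every such value has at most $16$ nonzero entries and spectral norm $M$, which proves (b). ∎
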